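# Neighborhood Growth Determines Individual Regret in Cooperative Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ agents who play the same stochastic bandit with $A$ actions for $T$ rounds and exchange messages along the edges of a connected graph. Barnea, Lancewicki and Mansour bounded each agent's regret by $O(\mathcal R/m+A^2+A\sqrt{\log T})$, where $\mathcal R=\sum_{\Delta_a>0}\log(T)/\Delta_a$. We replace the additive term by a local quantity. Let $b_v(t)$ count the agents at distance less than $t$ from $v$, and put
$$\Gamma_v(T)=\max_{1\le t\le T}\min\Big\{t,\sqrt{At/b_v(t)}\Big\}.$$
One algorithm, which knows neither the graph nor $m$ nor $T$, gives every agent regret $O(\Gamma_v(T)+\log\log A)$ and $O(\mathcal R/m+\Gamma_v(D_v)+\log\log A)$. Here $D_v$ is the radius within which $v$ finds half of the agents.

Conversely, every agent of every graph has minimax regret $\Omega(\Gamma_v(T))$. The algorithm is therefore optimal up to constants, for all agents at once, on every graph of bounded degree. On general graphs, a variant is within a factor $O(\log^*A)$ of $\Gamma_v(T)$, and this factor cannot be reduced.

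## 1 Introduction

In a cooperative multi-armed bandit (MAB), the vertices of a graph are agents who face the same reward distributions. Information crosses one edge per round. An agent can eventually use the samples of the entire network, but she pays for her own mistakes while she waits for them. Her *individual regret* measures this cost.

### 1.1 Graph topology and individual regret bounds

Barnea, Lancewicki and Mansour [4] proved that the cost of waiting can be bounded without reference to the diameter $D$. Their main theorem gives individual regret $O(\mathcal R/m+A^2+A\sqrt{\log T})$, and a randomized variant has additive term $A\log T$. Their lower bound on the additive term is $\Omega(\sqrt A)$ on a path, and they remark that a grid gives $A^{1/4}$. They ask for the correct additive term and for its dependence on the topology.

A bound that ignores the graph must accommodate the path, where information arrives most slowly. We seek the best guarantee for each agent in each graph. By round $t$, at most $t\,b_v(t)$ samples can have influenced agent $v$. With that many samples, the attainable accuracy is about $\sqrt{A/(t\,b_v(t))}$. Capping this at $1$, multiplying by $t$ and taking the worst $t$ gives $\Gamma_v(T)$.

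Matching this count raises two difficulties. The losses at different accuracy scales must add up to no more than the maximum in $\Gamma_v$. Also, each adaptive decision costs a trip across a neighborhood, so few such decisions are affordable.

### 1.2 Key contributions

- We introduce `Coop-Boost`, whose individual regret is both $O(\mathcal R/m+\Gamma_v(D_v)+\log\log A)$ and $O(\Gamma_v(T)+\log\log A)$ (Theorem 1). The additive term in the first bound does not depend on $T$ and is always $O(\sqrt A)$.
- We prove the lower bound $\Gamma_v(T)/32$ for every graph, agent and horizon (Theorem 2). This determines each agent's minimax regret on all graphs of bounded degree (Corollary 1). The cost of the network is $\Theta(A^{1/(d+1)})$ on $d$-dimensional grids and $\Theta(\log A)$ on expanders.
- We exhibit graphs with $\Gamma_v(T)=1$ and minimax regret $\Theta(\log^*A)$ (Theorem 3). Some term beyond $\Gamma_v$ is thus needed in general. Our $\log\log A$ can be replaced by any fixed iterate of the logarithm.

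| Algorithm | Term added to $\mathcal R/m$ | Global graph information |
|---|---|---|
| `UCB-TCOM` [15] | $AD$ | needed |
| `Sus-Act` [4] | $D\log A+A$ | needed |
| `Coop-SE` [4] | $A\min\{A+\sqrt{\log T},D\}$ | none |
| `Coop-SE`, random choices [4] | $A\log T$ | none |
| **`Coop-Boost`** | $\Gamma_v(D_v)+\log\log A$ | none |

*Table 1: Individual regret bounds, up to constants. On every graph, $\Gamma_v(D_v)\le\min\{D_v,\sqrt A\}$.*

As in the main theorem of [4], message size is unrestricted. Our constants are universal but very large.

### 1.3 Relation to prior algorithms

`Coop-Boost` never eliminates an action. It explores with weights inverse to the squared gaps estimated from the previous batch, an idea taken from BARBAR [7]. The normalization of these weights resembles inverse-gap weighting [1], and a related complexity measure appears in the single-agent analysis of Lattimore [11].

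The boosting steps are inspired by best-arm identification in about $\log^*A$ adaptive rounds [2, 9]. Letting each agent solve a random sub-instance alone comes from distributed exploration [8, 14]. The round-trip argument of Lemma 1 adapts the implicit synchronization argument of [4].

What we add is a pair of updates whose guarantees survive when a batch mixes samples from agents holding different distributions. The agents need not agree, and the analysis takes no union bound over them.

### 1.4 Related work

**Average regret.** Consensus algorithms [10, 12] bound the regret of the group, with additive terms governed by the spectrum of a communication matrix.

**Individual regret.** The closest work is [4]. Earlier bounds grow with the diameter [15], or gain only from the number of neighbors [6].

**Adversarial losses.** Bar-On and Mansour [5] bound individual regret in terms of an agent's degree. Qiu, Zhang and Cesa-Bianchi [13] obtain near-optimal rates in terms of the spectral gap when agents have different losses. In these models the regret grows as $\sqrt T$ however many agents there are.

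## 2 Model and problem formulation

**Stochastic MAB.** There are $A\ge2$ actions with reward distributions on $[0,1]$, means $\mu_a$ and gaps $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$. For the analysis we order them so that $0=\Delta_1\le\dots\le\Delta_A$, and write $\star$ for action $1$. For a nonnegative vector $p$, let $\Delta(p)=\sum_ap_a\Delta_a$.

**Multi-agent MAB.** We use the model of [4]. The $m$ agents have distinct identifiers and form a connected undirected graph. In each round, an agent plays an action, observes an independent reward, and then exchanges messages with her neighbors.

**Regret.** For $T\ge2$, the individual regret of $v$ is $\mathfrak R_T^v=\mathbb E\sum_{t\le T}\Delta_{a_t^v}$. Her *minimax regret* is the infimum over algorithms of the supremum of $\mathfrak R^v_T$ over reward distributions.

**Neighborhoods.** Let $N^v_{\le r}$ be the ball of radius $r$ around $v$, so that $b_v(t)=|N^v_{\le t-1}|$. Note that $\Gamma_v\ge1$. With $r$ ranging over positive integers, define
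$$D_v=\min\{r:|N^v_{\le r}|\ge m/2\},\qquad r_v(x)=\min\{r:r\,|N^v_{\le r}|\ge x\}.$$
The function $r_v$ is subadditive, and $r_v(x)=r_v(\lceil x\rceil)\le\lceil x\rceil$.

**Conventions.** Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Then $\log^*x$ is the least $j$ with $\mathrm{tow}(j)\ge x$. We write $\log\log A$ for $\log_2\log_2(2A)$. The letter $C$ denotes universal constants that may change from line to line.

## 3 Warm-up: the time to gather a batch

We first describe the communication layer. Each agent holds a *plan*, which belongs to a numbered *generation*. A plan of generation $g$ tells her how to play an *episode* of a fixed length $\ell_g$. Any $M_g$ completed episodes of generation $g$ suffice to compute a plan of generation $g+1$, even if they were played under different plans.

> **Algorithm 1: one round of agent $v$.**
> 1. If a neighbor sent a plan of a higher generation, adopt a plan of the highest generation received. Break ties by identifier.
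> 2. Let $g$ be the current generation. If $M_g$ completed episodes of generation $g$ are known, take the first $M_g$, ordered by completion time and identifier. Compute from them a plan of generation $g+1$.
> 3. If the generation changed or no episode is running, start a new episode. Play the next action of the episode.
> 4. Send the current plan and all new reports of completed episodes to the neighbors.

By induction on the round, the graph and the identifiers determine each agent's generation, whose plan she copies, and which episodes she uses. Thus **the schedule is deterministic**.

**Lemma 1.** *Agent $v$ spends at most $3r_v(M_g\ell_g)+\ell_g$ rounds in generation $g$.*

*Proof.* Let $r=r_v(M_g\ell_g)$, and let $t$ be her first round in generation $g$. From round $t+r$ on, all of $N^v_{\le r}$ is in generation at least $g$. If one of these agents reaches a higher generation before round $t+2r+\ell_g$, then $v$ does so at most $r$ rounds later. Otherwise each of them has completed at least $r/\ell_g$ episodes of generation $g$ by then. These are at least $M_g$ episodes in total, and their reports reach $v$ within $r$ further rounds. ∎

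**Lemma 2.** *For $x>0$ and an integer $S\ge1$,*
$$\min\{S,r_v(x)\}\le\Gamma_v(S)\big(1+\sqrt{2x/A}\big).$$
*Moreover, if $r_v(x)>D_v$, then $x>m/2$ and $r_v(x)<4x/m$.*

*Proof.* Let $t=\min\{S,r_v(x)\}$. The case $t=1$ is clear. Otherwise $(t-1)b_v(t)<x$, so $t\,b_v(t)<2x$ and $\Gamma_v(S)\ge t\min\{1,\sqrt{A/(2x)}\}$. For the second claim, $r=r_v(x)\ge2$ satisfies $(r-1)m/2<x$. ∎

## 4 The `Coop-Boost` algorithm and individual regret guarantees

Fix $\delta=2^{-12}$ and an integer parameter $h\in[1,A]$. Generations are grouped into *levels* $k=12,13,\dots$, with budgets $n_k=4^kA$.

A plan contains a distribution $p$ on the actions and exploration weights $w$ of total mass $W\le\delta$. Initially $p_a=1/A$ and $w_a=\delta/A$. The weights $w$ are recomputed only at the end of a level.

**Batch statistics.** A *batch* is a list of $n$ plays with their rewards. Let $\hat p$ be its empirical action distribution and $\hat\mu$ its mean reward. For a subset $I$ of the plays, define $\hat p^I$ and $\hat\mu_I$ likewise, and put
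$$s_I=\max\{|I|,1\}^{-1/2},\qquad z_I=\sqrt{|I|}\,(\hat\mu_I-\hat\mu),\qquad z_\emptyset=0.$$
We write $s_a$ and $z_a$ when $I$ consists of the $N_a$ plays of action $a$.

**The step $\mathrm{Boost}_j$.** Let $\delta_j=2^{-j}\delta$. Given a batch of size $n$, set
$$u_a=\delta_j\frac{N_a}{n}\exp\big(z_a-\theta\sqrt{N_a}\big),$$
where $\theta\ge0$ is the least value for which $U=\sum_au_a\le1$. The output is $p'=u+(1-U)\hat p$.

**The step Refresh.** The input is a batch of size $n=n_k$ with a set $E$ of *marked* plays. Put $d_a=s_a(1+\max\{-z_a,0\})$, and define $\hat\lambda>0$ and $w'$ by
$$\sum_a\frac1{\hat\lambda(d_a+\hat\lambda)}=\delta^2n,\qquad w'_a=\frac1{\delta n(d_a+\hat\lambda)^2}.$$
Then $W'\le\delta$. Let $\pi=\hat p^E$ if $E\ne\emptyset$ and $z_E\ge-3$, and let $\pi=\hat p$ otherwise. The output is $w'$ together with $p'=w'+(1-W')\pi$.

**Ordinary levels** are those with $4^{4k}>h$. Put $J_k=\log^*n_k$. The generations are as follows.

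1. *Boost generations $j=0,\dots,J_k-1$.* An episode is one play drawn from $p$. Apply $\mathrm{Boost}_j$ to $\lceil4^{-j}n_k\rceil$ plays.
2. *Refresh generation.* An episode is one play. With probability $w_a$ it is a marked play of $a$, and with probability $1-W$ it is an unmarked draw from $p$. Apply Refresh to $n_k$ plays.

**Early levels** are those with $4^{4k}\le h$. They use only $J_k=\log^*n_k-\log^*h+2$ boost steps, because agents do part of the work alone.

Put $\eta=h^{-1/4}$. The routine Select takes a list of candidate actions and plays each one $h$ times. It returns the empirically best candidate if its mean exceeds that of the first candidate by at least $\eta$. Otherwise it returns the first candidate.

In an early level, boost generation $0$ is replaced by two generations.

- *Champion generation.* An episode runs Select on $h^2$ independent draws from $p$ and obtains a champion $\hat a$. One episode suffices. The new plan is the pair $(w,p)$ used in that episode, together with $\hat a$.
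- *Challenge generation.* Let $M=\lceil n_k/h\rceil$ and $\varphi=1/(\delta^2M)\le1$. An episode has three parts.
  1. Put each action in a set $S$ independently with probability $\varphi$. Form the distribution $p^S_a=p_a(\mathbf 1[a\in S]+\varphi)/(p(S)+\varphi)$.
  2. Starting from $p^S$, run $\mathrm{Boost}_j$ alone for $j=0,\dots,\log^*h-1$, each time on $\lceil4^{-j}h\rceil$ fresh draws from the current distribution. Draw a challenger $\tilde a$ from the final output.
  3. Let $a^+=\mathrm{Select}(\hat a,\tilde a)$. Play $a^+$ another $h$ times, and report only these plays.

  The episode has a fixed length of at most $6h$. Apply $\mathrm{Boost}_0$ to the $Mh$ plays reported by $M$ episodes.

**Theorem 1.** *Let all agents run `Coop-Boost` with parameter $h$, and put $\Lambda=1+\log^*A-\log^*h$. On every connected graph and every instance, for every agent $v$ and every $T\ge2$,*
$$\mathfrak R_T^v\le C\big(\Lambda\,\Gamma_v(T)+h^3\big)\qquad\text{and}\qquad\mathfrak R_T^v\le C\Big(\frac{\mathcal R}m+\Lambda\,\Gamma_v(D_v)+h^3\Big).$$
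*In particular, $h=\lceil(\log\log A)^{1/3}\rceil$ gives $\Lambda=O(1)$ and*
$$\mathfrak R_T^v=O\bigg(\min\Big\{\Gamma_v(T),\ \sum_{\Delta_a>0}\frac{\log T}{m\Delta_a}+\Gamma_v(D_v)\Big\}+\log\log A\bigg).$$
*The choice $h=1$ gives $\mathfrak R^v_T=O(\Gamma_v(T)\log^*A)$.*

Taking $h^3$ to be about the $i$-fold iterated logarithm of $A$ gives $\Lambda=O(i)$.

## 5 Individual regret analysis

**The gap of an action in terms of its level.** Define the resolution $\lambda_k>0$, the ideal weights $\omega_{k,a}$ and their cost $\gamma_k$ by
$$\sum_a\frac1{\lambda_k(\Delta_a+\lambda_k)}=n_k,\qquad\omega_{k,a}=\frac1{n_k(\Delta_a+\lambda_k)^2},\qquad\gamma_k=\sum_a\omega_{k,a}\Delta_a.$$

**Proposition 1.** *Every action played in level $k$, by any agent, has expected gap at most $C\gamma_k$.*

The proof is in Appendix A. In outline, a boost step either improves the distribution or raises the weight of $\star$ exponentially. The second outcome cannot repeat for long, so boosting brings the average gap down to order $\lambda_k$.

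This alone would cost $\Gamma_v$ at every level. However, $\gamma_k$ is much smaller than $\lambda_k$ only when the ideal weights have total mass close to one. In that case the marked plays already have average gap $O(\gamma_k)$, Refresh adopts them, and boosting increases the expected gap by at most a constant factor.

**Summing over the levels.** The weights $\omega_{k,a}$ are nonincreasing in $a$ and sum to at most one, so $\omega_{k,a}\le1/a$. Hence
$$\gamma_k\le\sum_{\Delta_a>0}\min\Big\{\frac{\Delta_a}a,\frac1{n_k\Delta_a}\Big\}.\tag{1}$$
After multiplication by $2^k$, the term of $a$ equals $(aA)^{-1/2}\min\{y,1/y\}$ with $y=2^k\Delta_a\sqrt{A/a}$. Summing two geometric series gives
$$\sum_k2^k\gamma_k\le\sum_{a=1}^A\frac4{\sqrt{aA}}\le8.\tag{2}$$

**Combining the results.**

*Proof of Theorem 1.* Let $\tau_k$ be the number of rounds up to $T$ that $v$ spends in level $k$. It is deterministic, so Proposition 1 gives $\mathfrak R^v_T\le C\sum_k\tau_k\gamma_k$.

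A champion episode has length $h^3$, and $M$ challenge episodes contain at most $12n_k$ plays. Lemma 1 and subadditivity therefore give
$$\tau_k\le C\Big(h^3+\sum_{j<J_k}\min\{T,r_v(4^{-j}n_k)\}\Big).\tag{3}$$
We have $\log^*n_k\le\log^*A+2k$, and $\log^*h\le8k$ in an ordinary level. Thus $J_k\le\Lambda+10k$ in both kinds of level.

Lemma 2 with $S=T$ now yields $\tau_k\le C(h^3+2^k\Lambda\Gamma_v(T))$. The first bound follows from (2).

Using instead both parts of Lemma 2, with $S=D_v$, we get
$$\tau_k\le C\Big(h^3+2^k\Lambda\Gamma_v(D_v)+\frac{n_k}m\mathbf 1[n_k>m/2]\Big).$$
The first two terms are again handled by (2). By (1), the last contributes at most $(C/m)\sum_{\Delta_a>0}1/\Delta_a$ per level. A level $k>12$ is reached by round $T$ only if $n_{k-1}\le mT$. So only $O(\log T)$ of the levels reached have $n_k>m/2$, which proves the second bound. ∎

## 6 Lower bounds

The following bounds hold even for algorithms that know the graph and the horizon, share randomness, and serve agent $v$ alone.

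**Theorem 2.** *For every graph, agent $v$, horizon $T$ and algorithm, some Bernoulli instance has $\mathfrak R^v_T\ge\Gamma_v(T)/32$.*

*Moreover, suppose an algorithm guarantees $\mathfrak R_T^v\le K\mathcal R/m+B$ on all instances, where $K$ and $B$ do not depend on the rewards. Then $B\ge\Gamma_v(t)/64$ for every $t\le T$ with $m\ge512K\max\{A,b_v(t)\}\log T$.*

This extends the sample count used for the path in [4], by combining it with the change of measure of [3]. A second obstruction is that many samples taken in few rounds cannot be placed adaptively. The next theorem is a regret analogue of the round lower bound in [2].

**Theorem 3.** *Suppose $b_v(t)\le2At$ for all $t$. For every algorithm, some Bernoulli instance has $\mathfrak R^v_T=\Omega(\min\{T,\log^*A\})$.*

For example, arrange $T\ge\log^*A$ cliques of size $A$ in a row, and join consecutive cliques completely. Then $At\le b_v(t)\le2At$ for $2\le t\le T$, so $\Gamma_v(T)=1$. Theorem 3, together with Theorem 1 for $h=1$, shows that the minimax regret is $\Theta(\log^*A)$.

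Both proofs are in Appendix B.

## 7 Results for specific graphs

Here we take $h=\lceil(\log\log A)^{1/3}\rceil$.

**Corollary 1.** *Suppose all degrees are at most $\mathsf d$, where $4\le2\mathsf d\le A^{1/\log\log A}$. Then every agent has minimax regret $\Theta(\Gamma_v(T))$, with universal constants. `Coop-Boost` attains it for all agents and horizons simultaneously.*

*Proof.* For $t=\min\{T,\lfloor\log\log A\rfloor\}$ we have $t\,b_v(t)\le(2\mathsf d)^t\le A$, so $\Gamma_v(T)\ge t$. The regret is also at most $T$, so the additive term in Theorem 1 is absorbed. Theorem 2 gives the lower bound. ∎

For fixed $\mathsf d\ge2$ the condition fails only for boundedly many $A$. The conclusion then holds for every $A$, with constants depending on $\mathsf d$.

**Grids.** On a $d$-dimensional grid or torus with equal sides, $b_v(t)=\Theta_d(\min\{t^d,m\})$. Every agent's minimax regret is
$$\Theta_d\Big(\min\big\{T,\ A^{1/(d+1)}+\sqrt{AT/m}\big\}\Big),$$
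and our gap-dependent bound is $O_d(\mathcal R/m+A^{1/(d+1)})$. The exponent for the planar grid is thus $1/3$.

**Expanders.** With bounded degree and vertex expansion $c>0$, we have $b_v(t)\ge\min\{(1+c)^{t-1},m/2\}$. The same two statements hold with $\log A$ in place of $A^{1/(d+1)}$, and with constants depending on the degree and on $c$.

**Arbitrary graphs.** Connectivity gives $b_v(t)\ge\min\{t,m\}$. Hence $\Gamma_v(D_v)\le\sqrt A$ and $\Gamma_v(T)\le\sqrt A+\sqrt{AT/m}$. The worst case of Theorem 1 therefore meets the lower bound of [4].

## 8 Future work

When $\Gamma_v(T)$ is smaller than every fixed iterate of the logarithm of $A$, our bounds can differ by a factor of up to $O(\log^*A)$. We do not know whether $O(\Gamma_v(T)+\log^*A)$ is always attainable. It would also be useful to obtain Theorem 1 with short messages or with practical constants.

## A Proof of Proposition 1

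### A.1 Definitions and batch estimates

We let the algorithm run forever. Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $\|X\|=\|X\|_8$. A bar denotes an average with deterministic weights. The average gap of a batch is $G=\Delta(\hat p)$.

Attach an independent seed and reward vector to each pair (agent, round). Each pair has a deterministic generation. Let $\mathcal F_g$ be generated by the pairs of generations below $g$. By induction, all plans of generation $g$ are $\mathcal F_g$-measurable. Given $\mathcal F_g$, the episodes of generation $g$ are independent.

Consider a batch of $n$ one-play episodes whose action distributions have average $\bar p$. Lemma 7 in Appendix C gives, conditionally on $\mathcal F_g$,
$$\mathbb EG=\Delta(\bar p),\qquad\|G\|\le\Delta(\bar p)+7/n,\qquad\|s_a\|\le2(n\bar p_a)^{-1/2}.\tag{4}$$
By convexity, $(n\bar p_a)^{-1/2}$ is at most the average of the values $(np_a)^{-1/2}$.

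**Lemma 3.** *Condition on $\mathcal F_g$ and on the actions and marks of a batch. For any subset $I$ that they determine,*
$$z_I=\sqrt{|I|}\,\big(G-\Delta(\hat p^I)\big)+Z_I,\qquad\mathbb Ee^{yZ_I}\le e^{y^2/8}\quad(y\in\mathbb R),$$
*where all terms are zero if $I=\emptyset$. Consequently, under this conditioning, $\mathbb P(\pm Z_I\ge y)\le e^{-2y^2}$ for $y>0$, and $\|e^{Z_I}\|\le3$, $\|Z_I\|\le2$, $\|Z_I^2\|\le C$.*

*Proof.* The rewards in the batch are conditionally independent. The variable $Z_I$ is a linear combination of the centered rewards, and its squared coefficients sum to $1-|I|/n\le1$. Hoeffding's lemma gives the exponential bound. The other bounds follow from it by Markov's inequality and integration. ∎

### A.2 Boosting

**Lemma 4.** *Let $1\le J\le\log^*n$, and apply $\mathrm{Boost}_0,\dots,\mathrm{Boost}_{J-1}$ in consecutive generations. Suppose the batches of step $0$ have a common size $\nu_0\in[n,2n]$. Suppose those of step $j\ge1$ consist of $\nu_j=\lceil4^{-j}n\rceil$ draws from outputs of step $j-1$.*

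*Let $L\ge\max\{2^{10},16\,\mathrm{tow}(\log^*n-J)\}$, and assume every batch of step $0$ satisfies*
$$\mathbb EG\le\varepsilon,\qquad\|G\|\le\rho,\qquad\|\min\{G,Ls_\star\}\|\le\psi.$$
*Then every output has $\mathbb E\Delta(p')\le2\varepsilon$, and every output of the last step has*
$$\|\Delta(p')\|\le\psi+20\delta\rho+C/\sqrt n.$$

*Proof.* Put $L_0=L$ and $L_{j+1}=e^{L_j/8}$. Then $L_{j+1}/16\ge2^{L_j/16}$, so $L_J\ge n$. Also $L_j\ge2^{10+j}$, which gives
$$36e^{-L_j/4}\le\delta_j^7,\qquad e^{-L_j^2/16}\le\delta_j.\tag{5}$$
For a batch of step $j$, let $\Psi=\min\{G,L_js_\star\}$. Let $\rho_j$ and $\psi_j$ be the maxima of $\|G\|$ and $\|\Psi\|$ over these batches.

*Step 1: the average gap hardly increases.* Fix a batch of step $j$, and put
$$x=\max\{G-\theta,0\},\qquad Y=\sum_a\frac{N_a}{\nu_j}\Delta_ae^{Z_a}.$$
The exponent in $u_a$ equals $\sqrt{N_a}(G-\theta-\Delta_a)+Z_a$. So the actions with $\Delta_a\ge G-\theta$ contribute at most $\delta_jY$ to $\Delta(u)$. The other actions have gap at most $x$. The leftover mass $1-U$ is nonzero only if $\theta=0$, and then its average gap is $G=x$. Therefore
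$$\Delta(p')\le x+\delta_jY.\tag{6}$$

Lemma 3 gives $\mathbb EY\le3\mathbb EG$ and $\|Y\|\le3\rho_j$. Since $\prod_j(1+3\delta_j)\le2$, the claim about expectations follows from (4). Likewise $\rho_{j+1}\le(1+3\delta_j)\rho_j+7/\nu_{j+1}$. Thus
$$\rho_j\le2(\rho+\zeta),\qquad\text{where }\ \zeta=\sum_{j<J}\frac7{\nu_j}\le\frac{7\cdot4^{\log^*n}}n\le\frac C{\sqrt n}.\tag{7}$$

*Step 2: an output is good, or gives $\star$ a large weight.* Define
$$y=x\,\mathbf 1[x>\Psi,\ Z_\star\ge-L_j/2],\qquad X=\Psi+G\,\mathbf 1[Z_\star<-L_j/2]+\delta_jY.$$
By (6), $\Delta(p')\le X+y$. By Lemma 3 and (5), $\|X\|\le\psi_j+4\delta_j\rho_j$.

Suppose $y>0$. As $x\le G\le1$, we have $x>L_js_\star$. This forces $N_\star\ge1$ and $\sqrt{N_\star}\,x>L_j$. Hence
$$\nu_jp'_\star\ge\delta_jN_\star e^{\sqrt{N_\star}x+Z_\star}\ge K_j/y^2,\qquad\text{where }K_j=\delta_je^{L_j/2}.$$
So in all cases $y\le G^{3/2}(\nu_jp'_\star/K_j)^{1/4}$.

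*Step 3: averaging.* Let $\bar p$ be an average of outputs of step $j$. Let $Q^2$ be the corresponding average of $G^2$ over the batches that produced them, so that $\|Q\|\le\rho_j$. Hölder's inequality gives
$$\bar y\le Q^{3/2}(\nu_j\bar p_\star/K_j)^{1/4}.$$
We use $\min\{a,b\}\le a^{2/3}b^{1/3}$, the bound $\nu_{j+1}\ge\nu_j/8$, and (5) to get
$$\min\Big\{\bar y,\frac{2L_{j+1}}{\sqrt{\nu_{j+1}\bar p_\star}}\Big\}\le Q\Big(\frac{36L_{j+1}^2}{K_j}\Big)^{1/6}\le\delta_jQ.$$
If $\bar p_\star=0$, this holds because $\bar y=0$. Consequently
$$\Big\|\min\Big\{\Delta(\bar p),\frac{2L_{j+1}}{\sqrt{\nu_{j+1}\bar p_\star}}\Big\}\Big\|\le\psi_j+5\delta_j\rho_j.\tag{8}$$

For $j<J-1$, apply (4) to a batch of step $j+1$. The conditional norm of a minimum is at most the minimum of the conditional norms, so
$$\psi_{j+1}\le\psi_j+5\delta_j\rho_j+7/\nu_{j+1}.$$
For $j=J-1$, the minimum in (8) equals $\Delta(\bar p)$, because $L_J\ge n$. Summing over $j$ and using (7) proves the lemma. ∎

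Suppose step $0$ also uses $n$ single draws from plans $p$, and $J=\log^*n$. Take $L=2^{10}$ and apply (4). Every play and every output then has expected gap at most $2\max\mathbb E\Delta(p)$, and the final outputs satisfy
$$\|\Delta(p')\|\le20\delta\max\|\Delta(p)\|+C\max\|(np_\star)^{-1/2}\|.\tag{9}$$
The proof used only (4) and Lemma 3. It therefore also covers one agent boosting alone from a fixed distribution.

### A.3 From the start of a level to its refresh generation

The definition of $\lambda_k$ and the equality $\Delta_\star=0$ give
$$\max\{n_k^{-1/2},4^{-k}/2\}\le\lambda_k\le2^{-k},\qquad\lambda_k/4\le\lambda_{k+1}\le\lambda_k,\qquad\omega_{k+1,a}\ge\omega_{k,a}/4.\tag{10}$$
Call the plans of the first generation of a level its *opening plans*. They satisfy $p\ge w$, and every $w$ used in the level comes from one of them. Taking maxima over the opening plans of level $k$, define
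$$\varepsilon_k=\max\mathbb E\Delta(p),\qquad\alpha_k=\max\frac{\|\Delta(p)\|}{\lambda_k},\qquad\sigma_k=\max\max_a\frac{\|(n_kw_a)^{-1/2}\|}{\Delta_a+\lambda_k}.$$

**Lemma 5.** *Every action played in level $k$ has expected gap at most $13\varepsilon_k$. Every plan of its refresh generation satisfies*
$$\|\Delta(p)\|\le(206\,\delta\alpha_k+C\sigma_k+C)\lambda_k.$$

*Proof.* A play of the refresh generation has conditional expected gap at most $\Delta(w)+\Delta(p)$, and $\mathbb E\Delta(w)\le\varepsilon_k$. For ordinary levels, the lemma now follows from (9) and the expectation bound preceding it.

Consider an early level. Then $h\ge2^{96}$ and $\eta\le4^{-k}\le2\lambda_k$.

*Step 1: selection.* Call a run of Select *accurate* if all its empirical means are within $\eta/2$ of the true means. Given the candidates, this fails with probability at most $2h^2e^{-\sqrt h/2}\le h^{-2}$. In an accurate run, the gap of the output is at most that of the first candidate. It is also at most the smallest candidate gap plus $2\eta$.

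*Step 2: expected gaps.* Given $p$, each play in a champion episode has expected gap $\Delta(p)$. In an inaccurate run, bound the champion's gap by the sum of all candidate gaps. This gives
$$\mathbb E[\Delta_{\hat a}\mid p]\le(1+h^2h^{-2})\Delta(p)=2\Delta(p).$$
Next, $p^S_a\le p_a(1+\mathbf 1[a\in S]/\varphi)$, so $p_a^S$ has conditional mean at most $2p_a$. The local boosting plays and $\tilde a$ therefore have expected gap at most $4\varepsilon_k$.

It follows that $\mathbb E\Delta_{a^+}\le6\varepsilon_k$, so a challenge batch has $\mathbb EG\le6\varepsilon_k$. Abandoning an episode does not affect the bounds on its plays, because the schedule is deterministic.

*Step 3: the champion.* Let $\xi$ be the least number with $p(\{a:\Delta_a\le\xi\})\ge1/(8h)$. Then $p(\{a:\Delta_a<\xi\})<1/(8h)$, and hence $\xi\le2\Delta(p)$.

Some candidate has gap at most $\xi$, except with probability $e^{-h/8}\le h^{-2}$. So for each challenge episode, outside a failure event $F$ of probability at most $3h^{-2}$,
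$$\Delta_{a^+}\le\Delta_{\hat a}\le\xi+2\eta.\tag{11}$$
Since $\|\mathbf 1_F\|\le2\eta$, a challenge batch has $\|G\|\le2\alpha_k\lambda_k+4\eta$.

*Step 4: the challenger.* Let $g$ be the challenge generation. Fix an episode, and condition on $\mathcal F_g$ and on $\star\in S$. We still have $\mathbb Ep_a^S\le2p_a$ for $a\ne\star$, and now $\mathbb E[1/p^S_\star]\le1+2\varphi/p_\star$.

Apply (9) with $n=h$ for each fixed $S$, and then average over $S$. As $\varphi/h\le1/(\delta^2n_k)$, we obtain
$$\mathbb E\Delta_{\tilde a}\le\chi,\qquad\text{where }\ \chi=40\delta\Delta(p)+C(n_kp_\star)^{-1/2}+C\eta.$$

Call the episode *open* if $\xi>4\chi$ and $\Delta_{\hat a}>2\eta$. This property is $\mathcal F_g$-measurable. In an open episode, under the same conditioning, each of the following events has probability at most $1/4$.

- The challenger has $\Delta_{\tilde a}\ge\xi$. This follows from Markov's inequality.
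- The first local batch contains some $a\ne\star$ with $\Delta_a<\xi$. The expected number of such plays is at most $2h/(8h)$.

Boosting is supported on the actions in its batch, so $\tilde a$ appears in the first local batch. If neither event occurs, then $\tilde a=\star$, and an accurate Select returns $\star$. Removing the conditioning on $\star\in S$, an open episode has $a^+=\star$ with probability at least $\varphi/4$.

*Step 5: the challenge batch.* Let $f$ be the fraction of open episodes in the batch, and let $Q^2$ be the average of $\Delta(p)^2$ over its episodes. Both are $\mathcal F_g$-measurable, and $\|Q\|\le\alpha_k\lambda_k$. Conditional independence gives
$$\mathbb P(N_\star=0\mid\mathcal F_g)\le e^{-f\varphi M/4}=e^{-f/(4\delta^2)}.$$
By (11), every episode satisfies
$$\Delta_{a^+}\le4\chi+2\eta+\mathbf 1_F+2\Delta(p)\mathbf 1[\text{open}].$$
By Cauchy–Schwarz, the last term has average at most $2\sqrt fQ$. Since $\sqrt f\,e^{-f/(32\delta^2)}\le3\delta$ for all $f\ge0$,
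$$\big\|2\sqrt fQ\,\mathbf 1[N_\star=0]\big\|\le6\delta\alpha_k\lambda_k.$$
If $N_\star>0$, then $N_\star\ge h$ and $h^{1/4}s_\star\le\eta$. Altogether,
$$\|\min\{G,h^{1/4}s_\star\}\|\le(166\,\delta\alpha_k+C\sigma_k+C)\lambda_k.$$

Finally, $h^{1/4}\ge16\log_2h\ge16\,\mathrm{tow}(\log^*h-2)$, so Lemma 4 applies with $L=h^{1/4}$. It gives the stated norm bound, and expected gap at most $12\varepsilon_k$ for all outputs. The marked plays add at most $\varepsilon_k$. ∎

### A.4 Stability across levels

Let $\beta_k$ be the maximum of $\|G\|/\lambda_k$ over the refresh batches of level $k$.

**Lemma 6.** *For all $k$ we have $\alpha_k,\beta_k,\sigma_k\le C$. Every opening plan of level $k$ satisfies $\|w_a\|_2\le C\omega_{k,a}$ for all $a$.*

*Proof.* At $k=12$ the claims follow from (10). Fix a refresh batch of level $k$, and write $n=n_k$ and $\lambda=\lambda_k$. Put
$$V_a=1+|Z_a|,\qquad q_a=\frac1{n\lambda(\Delta_a+\lambda)},\qquad\kappa_a=\frac{\Delta_a+\lambda}{d_a+\hat\lambda}.$$
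Note that $\sum_aq_a=1$.

If $N_a\ge1$, then $-s_az_a=\Delta_a-G-s_aZ_a$. If $N_a=0$, then $d_a=s_a=1$. In both cases,
$$d_a\le\Delta_a+V_as_a,\qquad\Delta_a\le G+V_ad_a.\tag{12}$$
By (4), $\|s_a\|\le2\sigma_k(\Delta_a+\lambda)$. With Lemma 3 this yields
$$\|d_a\|\le(1+6\sigma_k)(\Delta_a+\lambda).\tag{13}$$

*Step 1: the new weights are large enough.* The definition of $\hat\lambda$ and (12) give
$$\delta^2\hat\lambda/\lambda=\sum_aq_a\kappa_a,\qquad\kappa_a\le V_a+(G+\lambda)/\hat\lambda.\tag{14}$$
Solving the resulting quadratic inequality, we get
$$\hat\lambda/\lambda\le\delta^{-2}\sum_aq_aV_a+\delta^{-1}\sqrt{1+G/\lambda}.$$
Hence $\|\hat\lambda\|\le C\lambda\sqrt{1+\beta_k}$. Since $(n_{k+1}w'_a)^{-1/2}=\sqrt\delta(d_a+\hat\lambda)/2$, (10) and (13) imply
$$\sigma_{k+1}\le12\sqrt\delta\,\sigma_k+C\sqrt{1+\beta_k}\le\tfrac12\sigma_k+C\sqrt{1+\beta_k}.\tag{15}$$

*Step 2: the new weights are cheap.* Actions with $\Delta_a\le2(G+\lambda)$ contribute at most $2\delta(G+\lambda)$ to $\Delta(w')$. For any other action, (12) gives $V_ad_a\ge(\Delta_a+\lambda)/2$, and so $w'_a\Delta_a\le4\lambda q_aV_a^2/\delta$. Thus
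$$\|\Delta(w')\|\le(2\delta\beta_k+C)\lambda.\tag{16}$$

*Step 3: closing the recursion.* By Lemma 3 and the choice of $\pi$, we have $\Delta(\pi)\le G+(3+|Z_E|)s_E$. The conditional mean of $|E|$ is $n\bar W\ge n\bar w_\star$, so Lemma 7 gives $\|s_E\|\le2\sigma_k\lambda$. Together with (10) and (16), this shows
$$\alpha_{k+1}\le8\beta_k+C\sigma_k+C.\tag{17}$$
Now apply (4), (16), (17) and Lemma 5 to a refresh batch of level $k+1$. As $(8+206\cdot8)\delta<1/2$,
$$\beta_{k+1}\le\tfrac12\beta_k+C(1+\sigma_k+\sigma_{k+1}).\tag{18}$$

Let $\sigma$ and $\beta$ be the maxima of $\sigma_k$ and $\beta_k$ over any finite initial range of levels. Then (15) gives $\sigma\le C\sqrt{1+\beta}$, and (18) gives $\beta\le C(1+\sigma)$. Both are therefore bounded by universal constants. By (17), so is $\alpha_k$.

*Step 4: individual weights.* Jensen's inequality in (14) gives $\lambda/\hat\lambda\le\delta^2\sum_aq_a/\kappa_a$. By (13) and the bound on $\|\hat\lambda\|$, it follows that $\|\lambda/\hat\lambda\|\le C$. Hölder's inequality in (14) then gives
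$$\|\kappa_a\|_4\le3+\|1+G/\lambda\|\,\|\lambda/\hat\lambda\|\le C.$$
Since $w'_a=\omega_{k,a}\kappa_a^2/\delta$, the last claim follows from (10). ∎

### A.5 The expected gap

*Proof of Proposition 1.* By Lemma 5, it suffices to show $\varepsilon_k\le C\gamma_k$. This holds at $k=12$, where $p_a=1/A\le C\omega_{12,a}$. We will prove
$$\varepsilon_{k+1}\le C\gamma_{k+1}+26\delta\varepsilon_k.\tag{19}$$
The claim then follows by induction, because $\gamma_k\le4\gamma_{k+1}$ and $104\delta<1/2$.

If $\gamma_k\ge\lambda_k/2$, Lemma 6 gives $\varepsilon_{k+1}\le C\lambda_k\le C\gamma_k$, and (19) holds.

Assume instead that $\gamma_k<\lambda_k/2$. The identity $\sum_a\omega_{k,a}+\gamma_k/\lambda_k=1$ shows that $\sum_a\omega_{k,a}>1/2$. For any $w$ used in level $k$, Cauchy–Schwarz gives
$$\frac1W\le4\sum_a\frac{\omega_{k,a}^2}{w_a}.$$
As $\|\omega_{k,a}/w_a\|_2\le\sigma_k^2$, Lemma 6 yields
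$$\|1/W\|_2\le C,\qquad\|\Delta(w)\|_2\le C\gamma_k.\tag{20}$$
By convexity, both bounds also hold for averages $\bar w$.

Fix a refresh batch of generation $g$, and let $n=n_k$. Put $G_E=\Delta(\hat p^E)$, with $G_E=0$ if $E=\emptyset$. If $E\ne\emptyset$ and $z_E<-3\le Z_E$, then $G<G_E$ by Lemma 3. Hence
$$\Delta(\pi)\le G_E+G\,\mathbf 1[Z_E<-3]+G\,\mathbf 1[E=\emptyset].$$
We bound the expectations of the three terms.

*First term.* Let $w^i$ be the weights used for play $i$. Conditional independence and Lemma 7 give
$$\mathbb E[G_E\mid\mathcal F_g]=\sum_i\Delta(w^i)\,\mathbb E\Big[\frac1{1+|E\setminus\{i\}|}\,\Big|\,\mathcal F_g\Big]\le n\Delta(\bar w)\,\mathbb E[s_E^2\mid\mathcal F_g]\le\frac{4\Delta(\bar w)}{\bar W}.$$
By (20) and Cauchy–Schwarz, $\mathbb EG_E\le C\gamma_k$.

*Second term.* By Lemma 3, its expectation is at most $e^{-18}\mathbb EG\le\delta\,\mathbb EG$.

*Third term.* Refresh always has $d_a\le2$ and $\hat\lambda\le1$. So every plan of level $k$ satisfies $n_kw_a\ge4/(9\delta)$, and this is also true of the initial plan. Given $\mathcal F_g$ and play $i$, all other plays are unmarked with probability at most $e^{1-n\bar W}\le\delta$. Summing over $i$, the third term has expectation at most $\delta\,\mathbb EG$.

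Finally, $\mathbb EG\le13\varepsilon_k$ by Lemma 5, and $\mathbb E\Delta(w')\le C\gamma_{k+1}$ by Lemma 6. Since $\Delta(p')\le\Delta(w')+\Delta(\pi)$, we obtain (19). ∎

## B Lower bounds

Fix $t\le T$. The *cone* of $v$ consists of the pairs $(u,s)$ with $s\ge1$ and $\mathrm{dist}(u,v)\le t-s$. It has at most $t\,b_v(t)$ elements. The action at any pair in the cone is a function of the algorithm's random seeds and of earlier rewards in the cone.

Under $\mathbb P_0$, let all rewards be Bernoulli$(1/2)$. Under $\mathbb P_a$, raise the mean of action $a$ to $1/2+\epsilon$. We restrict these measures to the seeds and the cone. Let $N_{a,s}$ count the plays of $a$ in the cone up to round $s$.

*Proof of Theorem 2.* Take $\epsilon=\frac18\min\{1,\sqrt{A/(t\,b_v(t))}\}$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le4\epsilon^2\,\mathbb E_0N_{a,t}.$$
Let $f_a$ be the fraction of the first $t$ rounds in which $v$ plays $a$. By the inequalities of Pinsker and Jensen,
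$$\frac1A\sum_a\mathbb E_af_a\le\frac1A+\epsilon\sqrt{\frac{2t\,b_v(t)}A}\le\frac34.$$
So some instance has $\mathfrak R^v_T\ge\epsilon t/4$. Maximizing over $t$ proves the first claim.

On this instance, $\mathcal R\le A\log(T)/\epsilon$. Also $\epsilon^2t\ge A/(64\max\{A,b_v(t)\})$. The condition on $m$ therefore gives $K\mathcal R/m\le\epsilon t/8$, and so $B\ge\epsilon t/8$. The condition remains true for all smaller $t$, which proves the second claim. ∎

*Proof of Theorem 3.* For $A$ below any fixed constant, the claim follows from Theorem 2. Otherwise take $\epsilon=1/4$ and $t=\min\{T,\lfloor\frac14\log^*A\rfloor\}$. The cone has at most $2At^2$ elements.

Put $y_0=0$ and $y_s=16t^32^{y_{s-1}}$. For $s\ge2$ we have $y_s\le2^{2^{y_{s-1}}}$. For large $A$ it follows that
$$\log^*y_t\le\log^*(16t^3)+2t<\log^*A,$$
and hence $y_t\le A$.

The actions of round $s$ are determined before its rewards are drawn. At that point, the likelihood ratio of $\mathbb P_a$ to $\mathbb P_0$ is at most $2^{N_{a,s-1}}$. At most $2At^2/y_s$ actions can have $N_{a,s}>y_s$. Therefore, for $s\le t$,
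$$\frac1A\sum_a\mathbb P_a(N_{a,s-1}\le y_{s-1},\ N_{a,s}>y_s)\le2^{y_{s-1}}\frac{2t^2}{y_s}=\frac1{8t},$$
$$\frac1A\sum_a\mathbb P_a(N_{a,s-1}\le y_{s-1},\ a^v_s=a)\le\frac{2^{y_{s-1}}}A\le\frac1{16}.$$
Choose the optimal action $a$ uniformly at random. By the first inequality, $N_{a,s}\le y_s$ for all $s\le t$ with probability at least $7/8$. By the second, in each round $s\le t$ agent $v$ plays $a$ with probability at most $1/8+1/16<1/2$. Some instance thus has regret at least $t/8$. ∎

## C Auxiliary lemma

**Lemma 7.** *Let $S$ be a sum of independent variables $X_i\in[0,1]$, with $\mathbb ES=\mu$. Then $\|S\|\le\mu+7$. If the $X_i$ are Bernoulli, then also $\|\max\{S,1\}^{-1/2}\|\le2/\sqrt\mu$.*

*Proof.* By independence,
$$\mathbb ES^8=\sum_i\mathbb E[X_iS^7]\le\sum_i\mathbb EX_i\;\mathbb E(1+S-X_i)^7\le\mu(1+\|S\|)^7.$$
With $x=\|S\|$, Bernoulli's inequality gives $\mu\ge x\big(1-\frac1{1+x}\big)^7\ge x-7$.

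For Bernoulli variables, $\mathbb E(1-y)^S\le e^{-\mu y}$ for $y\in[0,1]$. Hence
$$\mathbb E\frac1{(S+1)(S+2)(S+3)(S+4)}=\frac16\int_0^1y^3\,\mathbb E(1-y)^S\,dy\le\mu^{-4}.$$
The denominator on the left is at most $120\max\{S,1\}^4$, and $120^{1/8}<2$. ∎
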